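# The Exact Worst Case Ratio of Weighted Voting in Ranking by Pairwise Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking by pairwise comparison with weighted voting is optimal for Spearman rank correlation, but not for metrics that count misordered pairs. This paper determines exactly how far from optimal it can be when its binary classifiers return the true probabilities and the number of labels is unrestricted. For distributions over complete rankings, its expected Kendall distance is at most
$$\Gamma=\frac{4-\theta^2}{2-\theta^2}=4.5665\ldots$$
times the optimum, where $\theta>0$ solves $\theta\tanh\theta=1$. No smaller constant is valid. Equivalently, $\Gamma$ is the exact approximation ratio of the Borda count for Kemeny rank aggregation, for which the best bound known to us was 5. For multi-label distributions and the unnormalized rank loss, the exact ratio is 3. For the normalized rank loss, the worst case regret, previously known to be at least $1/6$, tends to 1.

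**Keywords:** Label ranking, Multi-label learning, Loss minimization, Pairwise preference, Borda count

## 1. Introduction

Many prediction problems ask for an ordering of labels. The observed target may be a complete ranking, as in label ranking, or a set of relevant labels, as in multi-label learning. *Ranking by pairwise comparison* (RPC) handles both cases. It trains one binary classifier for each pair of labels and sorts the labels by the total probability they receive (Hüllermeier et al., 2008). It is also the ranking component of *calibrated label ranking* (CLR) (Fürnkranz et al., 2008).

Hüllermeier and Fürnkranz (2004) proved that RPC is optimal for Spearman rank correlation. Mello et al. (2022) analyzed other metrics in the worst case. They showed that the regret of CLR can approach 1 for subset 0/1 loss, F-measure and Jaccard distance, even when the optimal risk approaches 0. For ranking, they obtained a lower bound of $1/6$ on the normalized rank loss regret and noted that it is inconclusive. This leaves a basic question: how badly can weighted voting order pairs of labels, the very task on which its classifiers are trained?

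For complete rankings, weighted voting is the Borda count, and minimizing the expected number of misordered pairs is Kemeny rank aggregation. The latter problem is NP-hard (Bartholdi et al., 1989) and has an approximation scheme (Kenyon-Mathieu and Schudy, 2007). Coppersmith et al. (2010) proved that the Borda count is within a factor 5 of the optimum; see also Fagin et al. (2016). The factor 5 is tight for arbitrary tournaments, but those examples do not arise from distributions over rankings. As far as we know, the exact factor for such distributions has not been determined.

The main result of this paper is that the factor is $\Gamma=4.5665\ldots$. Two shorter results treat multi-label data. The exact factor for rank loss is 3, with the upper bound derived from a theorem of Balcan et al. (2008). The worst case regret for normalized rank loss tends to 1.

Section 2 gives the definitions. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the appendices.

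## 2. Label Ranking and Multi-label Learning

The labels are $1,\dots,n$. A *ranking* is a permutation $\mathbf z$, where $z_i$ is the position of label $i$ and position 1 is the best. A *labelling* is a vector $\mathbf y\in\{0,1\}^n$. We fix a feature vector and omit it from the notation. Thus $\mathbf P$ is the conditional distribution of the target, which is either a random ranking $\mathbf Z$ or a random labelling $\mathbf Y$.

For a loss $L$, the risk $R_L(\pi)$ is the expected loss of the predicted ranking $\pi$. The optimal risk is $R_L^*=\min_\pi R_L(\pi)$, and the regret is $r_L(\pi)=R_L(\pi)-R_L^*$. We write $x_+=\max(x,0)$.

### 2.1 Ranking metrics

The Kendall distance and the rank loss are
$$L_K(\mathbf z,\pi)=\#\{(i,j):z_i<z_j,\ \pi_i>\pi_j\},\qquad L_r(\mathbf y,\pi)=\#\{(i,j):y_i>y_j,\ \pi_i>\pi_j\}.$$
The normalized rank loss is $L_{\hat r}=L_r/(s_{\mathbf y}(n-s_{\mathbf y}))$, where $s_{\mathbf y}=\sum_iy_i$. It is defined as zero for constant labellings.

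### 2.2 Optimal risk and regret

Let $\mathrm{Inv}(\pi)=\{(i,j):i<j,\ \pi_i>\pi_j\}$.

For Kendall distance, number the labels so that the identity ranking is optimal, and put $w_{ij}=\mathbf P(Z_j<Z_i)$ for $i\le j$. Transitivity gives
$$w_{ik}\le w_{ij}+w_{jk}\qquad(i\le j\le k).\tag{1}$$
Moreover,
$$R_K^*=\sum_{i<j}w_{ij},\qquad r_K(\pi)=\sum_{(i,j)\in\mathrm{Inv}(\pi)}(1-2w_{ij}).\tag{2}$$

For rank loss, sorting by the marginals $\mathbf P^{(i)}=\mathbf P(Y_i=1)$ is optimal (Dembczyński et al., 2012). If $\mathbf P^{(1)}\ge\dots\ge\mathbf P^{(n)}$, then
$$R_r^*=\sum_{i<j}\mathbf P(Y_i<Y_j),\qquad r_r(\pi)=\sum_{(i,j)\in\mathrm{Inv}(\pi)}\big(\mathbf P^{(i)}-\mathbf P^{(j)}\big).\tag{3}$$

### 2.3 Ranking by pairwise comparison

Depending on the type of target, the ideal classifier for the pair $i\ne j$ returns
$$f(i,j)=\mathbf P(Z_i<Z_j)\qquad\text{or}\qquad f(i,j)=\mathbf P(Y_i>Y_j\mid Y_i\ne Y_j).$$
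If the conditioning event has probability zero, any values in $[0,1]$ with $f(i,j)+f(j,i)=1$ are allowed. The prediction $\mathbf h^{\rm rpc}$ sorts the labels by decreasing score $s_i=\sum_{j\ne i}f(i,j)$. All results hold for every way of breaking ties.

For complete rankings, this is the same as sorting by increasing expected position
$$\mu_i=n-s_i=i+\sum_{j>i}w_{ij}-\sum_{j<i}w_{ji}.\tag{4}$$

## 3. Theoretical insights

Let $\theta=1.1996786\ldots$ be the positive root of $\theta\tanh\theta=1$. Define
$$W=\frac{2-\theta^2}{2},\qquad \Gamma=1+\frac1W,\qquad \xi(u)=\operatorname{arsinh}\big((2u-1)\sinh\theta\big)\quad(0\le u\le1).$$

We start with the distributions on which RPC does worst. Fix $\epsilon>0$ and integers $q$ and $L$, with $L$ large. Take $m=\lfloor L^{3/2}\rfloor$ blocks of $q$ labels each. Write $(b,k)$ for label $k$ of block $b$, and let the identity ranking be the lexicographic order. Put
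$$d_k=\Big\lfloor L\,\xi\Big(\frac{k-1/2}{q}\Big)\Big\rfloor .$$
For each integer $r\in[-2L,m+2L]$, form a ranking by listing first the labels with $b\le r+d_k$ and then the others, each group in lexicographic order. The distribution $\hat{\mathbf P}_{q,L}$ chooses each $r$ with probability $(1+\epsilon)/(2L^2)$. It chooses the identity with the remaining probability.

**Proposition 1** *On the distributions $\hat{\mathbf P}_{q,L}$,*
$$\liminf_{q\to\infty}\ \liminf_{L\to\infty}\ \frac{R_K(\mathbf h^{\rm rpc})}{R_K^*}\ \ge\ 1+\frac1{(1+\epsilon)W}.$$

**Proof** See Appendix A. ∎

Here the target equals the identity with probability tending to 1, so every classifier is almost certain of the right answer. Nevertheless, many small votes from distant labels add up and reverse almost all pairs inside the blocks. The main theorem shows that no distribution does worse.

**Theorem 2** *For every $n$ and every distribution over complete rankings,*
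$$R_K(\mathbf h^{\rm rpc})\le\Gamma\,R_K^*,$$
*and $\Gamma$ is the smallest constant for which this holds. More generally, if $\pi$ is obtained by weighted voting from estimates satisfying $\hat f(i,j)+\hat f(j,i)=1$, then*
$$R_K(\pi)\le\Gamma\,R_K^*+5\sum_{i<j}|\hat f(i,j)-f(i,j)|.$$

**Proof** See Appendix B. ∎

The upper bound uses only (1) and $0\le w_{ij}\le1$. It therefore applies to every weighted tournament whose opposite weights sum to one and satisfy the triangle inequality.

The proof spreads the labels over a rectangle and weights them by a function of height. Summing triangle inequalities along straight lines in the rectangle shows that any weighted displacement of the scores must be paid for by optimal risk. A counting argument then shows that many inversions require a large displacement.

On multi-label data the factor is smaller.

**Theorem 3** *For every $n$ and every distribution over labellings,*
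$$R_r(\mathbf h^{\rm rpc})\le3R_r^*,$$
*and 3 is the smallest constant for which this holds.*

**Proof** See Appendix C. ∎

Mello et al. (2022) showed that events of arbitrarily small probability can control the conditional probabilities $f(i,j)$, and that this can ruin the classification made by CLR. Theorem 3 limits the damage such events can do to the ranking: they can at most triple its risk.

**Theorem 4** *For $n\ge4$, the supremum over distributions on labellings satisfies*
$$\sup_{\mathbf P}\ r_{\hat r}(\mathbf h^{\rm rpc})\ge1-\frac4{\sqrt n}.$$

**Proof** See Appendix D. ∎

The worst case regret thus tends to the largest possible value. The cause is that the normalization weights examples differently from the training procedure. Suppose that nonconstant labellings receive training weight $1/(s_{\mathbf y}(n-s_{\mathbf y}))$, as in Dembczyński et al. (2012). Rank risk under the reweighted distribution is proportional to normalized rank risk under $\mathbf P$. By Theorem 3, RPC trained in this way is within a factor 3 for normalized rank loss.

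## 4. Conclusion

With ideal classifiers, the worst case ratio of weighted voting is exactly $(4-\theta^2)/(2-\theta^2)$ for Kendall distance on complete rankings, and exactly 3 for unnormalized rank loss on labellings. In both settings, a small optimal risk guarantees a small risk for RPC. For normalized rank loss this guarantee fails, and reweighting the training examples restores it.

Both constants are suprema over the number of labels. Their values for fixed $n$ remain to be determined, as does the ratio for targets that have ties and more than two relevance grades.

## Appendix A. Proof of Proposition 1

Write $S=\sinh\theta$ and $C=\cosh\theta=\theta S$. If $u$ is uniform on $[0,1]$, then $\xi(u)$ has density $\cosh x/(2S)$ on $[-\theta,\theta]$. Integration by parts gives
$$\int_0^1\xi^2\,du=2W,\qquad \int_0^1|\xi(u)-x|\,du=\frac{\cosh x}{S}\quad(|x|\le\theta).$$
The function $x\mapsto\int(\xi-x)|\xi-x|\,du$ is therefore odd with derivative $-2\cosh x/S$. Hence
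$$\int_0^1(\xi(u')-\xi(u))\,|\xi(u')-\xi(u)|\,du'=2-4u.\tag{5}$$

Let $(b,k)$ precede $(b',k')$. The ranking indexed by $r$ inverts this pair exactly when $b'-d_{k'}\le r<b-d_k$. The inversion probability is thus
$$\frac{1+\epsilon}{2L^2}\big(d_{k'}-d_k-(b'-b)\big)_+=O(1/L).$$
For large $L$ the identity is optimal, and by (2) every inversion made by RPC contributes $1-O(1/L)$ to the regret.

Put $\xi_k=\xi((k-1/2)/q)$. All but $o(m)$ blocks are at distance more than $4L$ from both ends. Summing the inversion probabilities gives
$$\lim_{L\to\infty}\frac{R_K^*}{m}=\frac{1+\epsilon}{4}\sum_{k<k'}(\xi_{k'}-\xi_k)^2=(1+\epsilon)W\frac{q^2}{2}+O(q).$$
In each of those blocks, (4) and (5) give
$$\lim_{L\to\infty}\big(\mu_{(b,k)}-(b-1)q\big)=k+\frac{1+\epsilon}4\sum_{k'}(\xi_{k'}-\xi_k)|\xi_{k'}-\xi_k|=\frac{(1+\epsilon)q}{2}-\epsilon k+O(1).$$
The error is uniform in $q$ and $k$, because the integrand in (5) is Lipschitz. So RPC inverts all but $O_\epsilon(q)$ pairs in each such block, and
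$$\liminf_{L\to\infty} \frac{r_K(\mathbf h^{\rm rpc})}{m}\ge \frac{q^2}{2}-O_\epsilon(q).$$
Dividing by the limit of $R_K^*/m$ and letting $q\to\infty$ proves the proposition. ∎

## Appendix B. Proof of Theorem 2

Proposition 1 with $\epsilon\to0$ shows that $\Gamma$ cannot be lowered. It remains to prove the upper bound. Throughout, $O(\cdot)$ hides absolute constants.

### B.1 The weight function

Define
$$c(u)=-\frac{\tanh\xi(u)}{\theta},\qquad \rho(t)=t(1-t).$$
The function $c$ has mean zero and decreases from $\theta^{-2}$ to $-\theta^{-2}$. With $x=\xi(u)$,
$$\int_0^1|c(u)-c(u')|\,(\xi(u)-\xi(u'))\,du'=\frac{1}{2C\cosh x}\int_{-\theta}^{\theta}|x-x'|\sinh(x-x')\,dx'=x.\tag{6}$$
The last step uses the antiderivative $r\cosh r-\sinh r$ of $r\sinh r$, together with $C=\theta S$. Integration by parts and $S^{-2}=\theta^2-1$ also give
$$\begin{aligned}\int_0^1(-c')\rho\,dt&=\frac1{2\theta S^2}\int_{-\theta}^{\theta}\sinh^2x\,dx=W,\\ \int_0^1(-c')\rho^2\,dt&=\frac1{4\theta S^2}\int_{-\theta}^{\theta}\sinh^2x\Big(1-\frac{\sinh^2x}{S^2}\Big)dx=\frac{\theta^2(5-3\theta^2)}{16}.\end{aligned}\tag{7}$$

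Call a bounded measurable function $A\ge0$ on $\{0<u<u'<1\}$ *admissible* if
$$A(u,u'')\le\frac{A(u,u')}{\gamma}+\frac{A(u',u'')}{1-\gamma}$$
for almost all $u<u'<u''$ and all $\gamma\in(0,1)$.

The next lemma rests on an orthogonality between triangle sums and divergence-free flows that is familiar from combinatorial Hodge theory (Jiang et al., 2011).

**Lemma 5** *Let $G$ be a bounded symmetric function on $[0,1]^2$ such that $G(u,u')$ does not decrease when the interval $[u,u']$ is enlarged. Suppose that a bounded, strictly increasing function $\zeta$ of mean zero satisfies*
$$\int_0^1G(u,u')(\zeta(u)-\zeta(u'))\,du'=\kappa\,\zeta(u)\quad\text{for all }u.$$
*Then $\iint_{u<u'}(G-\kappa)A\le0$ for every admissible $A$.*

**Proof** For $u<u'$ let
$$B(u,u')=\min\Big\{N,\ \frac{A(u,u')}{\zeta(u')-\zeta(u)}\Big\},\qquad H(u,u')=(\zeta(u')-\zeta(u))(G(u,u')-\kappa),$$
and extend both antisymmetrically. The hypothesis gives $\int H(u,u')\,du'=0$. Write $\partial B=B(u,u')+B(u',u'')+B(u'',u)$, and define $\partial H$ likewise.

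Let $u<u'<u''$. Admissibility with $\gamma=(\zeta(u')-\zeta(u))/(\zeta(u'')-\zeta(u))$ gives $\partial B\ge0$, since truncation at $N$ preserves subadditivity. Monotonicity of $G$ gives $\partial H\le0$. The product $\partial B\,\partial H$ is symmetric in its three arguments, so
$$0\ge\iiint\partial B\,\partial H=3\iint BH=6\iint_{u<u'}BH.$$
Let $N\to\infty$ and use dominated convergence. ∎

**Lemma 6** *Every admissible $A$ satisfies*
$$\iint_{u<u'}(c(u)-c(u')-1)\,A\le0,\qquad \iint_{u<u'}(c(u)-c(u')-1)_+\,A\le0.16\iint_{u<u'}A.$$

**Proof** The first inequality is Lemma 5 with $G=|c(u)-c(u')|$, $\zeta=\xi$ and $\kappa=1$, by (6).

For the second, put $h=1-\theta^{-2}$. For small $\delta>0$, put
$$a(u)=\frac{(|c(u)|-h)_+}{\sqrt{1-2h}}+\delta|2u-1|.$$
Let $G(u,u')=a(u)a(u')$ if $u$ and $u'$ lie on opposite sides of $1/2$, and let $G=0$ otherwise. This kernel has the monotonicity required in Lemma 5.

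It also dominates $(c(u)-c(u')-1)_+$. Indeed, if that quantity is positive, then $g=c(u)$ and $g'=-c(u')$ both lie in $(h,1-h]$, and
$$(g-h)(g'-h)-(1-2h)(g+g'-1)=(1-h-g)(1-h-g')\ge0.$$

Let $I=\int_{1/2}^1a$. Choose $\kappa>Ia(1)$ such that $\int_{1/2}^1a^2/(\kappa-Ia)=1$. This is possible because $a$ is Lipschitz, so the integral diverges as $\kappa\downarrow Ia(1)$. The function
$$\zeta(u)=\operatorname{sign}(2u-1)\frac{a(u)}{\kappa-Ia(u)}$$
satisfies the hypotheses of Lemma 5. For $u>1/2$ the required equation reads $a(I\zeta+1)=\kappa\zeta$, and the case $u<1/2$ is symmetric.

It remains to bound $\kappa$. Its definition implies $\kappa\le Ia(1)+\int_{1/2}^1a^2$. As $\delta\to0$, this bound tends to $I_1+I_2/(1-2h)$, where $I_j=\int_{1/2}^1(|c|-h)_+^j$. With $\tau=\theta-1/\theta$ and $\sigma=\sqrt{1-\tau^2}$, the substitution $x=\xi(u)$ gives
$$I_1=\frac{C-\tau S-\sigma}{2C}<0.0904,\qquad I_2=\frac{(1+\tau^2)S-2\tau C+\tau\sigma-\arcsin(1/\theta)+\arcsin\tau}{2\theta C}<0.0267.$$
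Here $S\approx1.508880$, $C\approx1.810171$ and $\tau\approx0.366122$. Since $1-2h>0.3896$, the limit is less than $0.159$. ∎

### B.2 Spreading the labels over a rectangle

Fix any ranking $\pi$. The following construction is the quantile function of an isotonic distributional regression (Henzi et al., 2021). We prove the properties we need directly.

For $0\le i,k\le n$ let $M_i(k)=\#\{j\le i:\pi_j\le k\}$. For irrational $u\in(0,1)$, let $k_i(u)$ be the unique integer $k$ maximizing $M_i(k)-uk$. Rational values of $u$ form a null set and are ignored.

Each $k_i$ is nonincreasing in $u$, with $k_0=0$ and $k_n=n$. Since $M_i(k)-M_{i-1}(k)$ is the indicator of $k\ge\pi_i$,
$$\text{either}\quad k_i(u)=k_{i-1}(u)\qquad\text{or}\quad k_{i-1}(u)<\pi_i\le k_i(u).\tag{8}$$

Give the point $(x,u)\in(0,n]\times(0,1)$ the *label* $\ell(x,u)=i$ when $k_{i-1}(u)<x\le k_i(u)$. Give it the *mark* $p(x,u)=\pi_{\ell(x,u)}$. We call $x$ its column and $u$ its row. A *segment* is a nonempty interval $(k_{i-1}(u),k_i(u)]$ in a row.

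**Lemma 7** *The construction has the following properties.*

1. *The label $\ell$ is nondecreasing in both coordinates, and every label occupies area 1.*
2. *A segment with mark $p$ contains $(p-1,p]$. In particular, marks are nondecreasing along each row.*
3. *A point below row $t$ with mark $p$ has label at most $\ell(p,t)$. A point above row $t$ with mark $p$ has label at least $\ell(p,t)$.*
4. *For integer $k$, the points below row $t$ with mark at most $k$ have area at most $tk$. Equality holds if $k$ is an endpoint of a segment of row $t$.*

**Proof** Let $g_i(t)=\max_k(M_i(k)-tk)$. Then $g_i'=-k_i$ almost everywhere, $g_i(0)=i$ and $g_i(1)=0$. So the points below row $t$ with label at most $i$ have area $i-g_i(t)$. Taking $t=1$ gives the area claim in part 1. Monotonicity follows from that of the $k_i$, and part 2 follows from (8).

If label $i$ occurs in a row $u<t$, then $\pi_i>k_{i-1}(u)\ge k_{i-1}(t)$. If it occurs in a row $u>t$, then $\pi_i\le k_i(u)\le k_i(t)$. This proves part 3.

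For part 4, let $k\ge1$ and $r=\ell(k,t)$. Put $j=r$ if $\pi_r\le k$, and $j=r-1$ otherwise. By part 3, labels $i>j$ with $\pi_i\le k$ have no points below row $t$, and labels $i\le j$ with $\pi_i>k$ have no points above it. The area in question is therefore
$$(j-g_j(t))-(j-M_j(k))=M_j(k)-g_j(t)\le tk.$$
If $k=k_r(t)$, then $j=r$ and equality holds. ∎

### B.3 Counting inversions

We need a version for intervals of the inequality of Diaconis and Graham (1977) between inversions and total displacement.

**Lemma 8** *Partition $(0,n]$ into finitely many intervals, ordered from left to right. Let $\phi$ be a step function from $(0,n]$ to the set of these intervals, with $|\phi^{-1}(J)|=|J|$ for each $J$. Then*
$$\big|\{(x,x'):x<x',\ \phi(x)>\phi(x')\}\big|\le\int_0^n\operatorname{dist}(x,\phi(x))\,dx.$$

**Proof** For $J=(a,b]$, let $e_J=|\phi^{-1}(J)\cap(0,a]|$. The inverted pairs with $\phi(x)=J$ and $x'\le a$ have measure at most
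$$\int_{\phi^{-1}(J)}(a-x)_+\,dx-e_J^2/2,$$
because pairs on which $\phi$ takes the value $J$ twice are not inverted.

In every other inverted pair, $x'$ lies in an interval $J=(a,b]$ with $\phi(x')<\phi(x)\le J$. Fix such an $x'$, and let $\nu(x')$ be the measure of the points of $(a,x')$ where $\phi\ne J$. The possible $x$ with $\phi(x)<J$ have measure at most $a-\sup\phi(x')$. Those with $\phi(x)=J$ have measure $e_J+x'-a-\nu(x')$. The total is at most
$$\operatorname{dist}(x',\phi(x'))+e_J-\nu(x').$$
The integral of $(e_J-\nu)_+$ over the points of $J$ where $\phi\ne J$ is at most $e_J^2/2$.

Add the two bounds and sum over $J$. The first uses only points to the left of their assigned interval, and the second only points to the right. ∎

For two points of the rectangle, write $(x,u,\ell,p)$ and $(x',u',\ell',p')$ for their coordinates, labels and marks. Using product measure on ordered pairs of points, define
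$$\begin{aligned}K&=|\{\ell<\ell',\ p>p'\}|,&U&=|\{\ell<\ell',\ x>x'\}|,\\ D&=|\{x<x',\ p>p'\}|,&X&=|\{\ell<\ell',\ x>x',\ p<p'\}|.\end{aligned}$$
By Lemma 7(1), $K$ is the number of inversions of $\pi$. Checking the four possible orders of columns and marks for a pair with $\ell<\ell'$ gives
$$K+2X=U+D.\tag{9}$$
Finally, let $\Lambda(t)=|\{u<t<u',\ x>x',\ \ell\le\ell'\}|$.

**Lemma 9** *For every row $t$, with $\rho=t(1-t)$ and $\eta=\frac32\rho-\frac1{24}$,*
$$\Lambda(t)\ge\rho\,(K+2\eta X)-O(n).$$

**Proof** Put $\bar t=1-t$ and $m(x)=\ell(x,t)$. Call the segments of row $t$ *classes*, and call two columns *tied* if they lie in the same class. Points below and above row $t$ are called *lower* and *upper*. By Lemma 7(4), the lower points with mark in a class $J$ have area $t|J|$, as do the lower points with column in $J$. The same holds for upper points, with area $\bar t|J|$.

For columns $x_1<x_2$, define $\alpha,\beta,\lambda\in[0,1]$ by
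$$\begin{aligned}t\alpha&=|\{u<t:\ell(x_2,u)\le m(x_1)\}|,\\ \bar t\beta&=|\{u'>t:\ell(x_1,u')\ge m(x_2)\}|,\\ \rho\lambda&=|\{(u,u'):u<t<u',\ \ell(x_2,u)\le\ell(x_1,u')\}|.\end{aligned}$$
Either of the first two conditions implies the third, so $\lambda\ge\alpha+\beta-\alpha\beta$. For tied columns, $\alpha=\beta=\lambda=1$. Also $\Lambda(t)=\rho\iint_{x_1<x_2}\lambda$.

We claim that $K$, $U$ and $D-n$ are bounded by the integrals over $x_1<x_2$ of the following quantities.

| | tied columns | other columns |
|---|---|---|
| $K$ | $1$ | $t^2\alpha+\bar t^2\beta+\rho\lambda$ |
| $U$ | $1/2$ | $t^2(\alpha-\alpha^2/2)+\bar t^2(\beta-\beta^2/2)+\rho\lambda$ |
| $D-n$ | $1/2$ | $t\alpha+\bar t\beta$ |

*Bound on $K$.* Two lower points with $\ell<\ell'$ and $p>p'$ satisfy $\ell<\ell'\le m(p)$, by Lemma 7(3). Let $F(i)$ be the area of the lower points with label at most $i$. The measure of these pairs is at most
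$$\int_{\rm lower}\big(F(m(p))-F(\ell)\big)=\int_{\rm lower}\big(F(m(x))-F(\ell)\big),$$
where equality follows from the class areas noted above. The right side counts lower pairs with $\ell<\ell'\le m(x)$. In any such pair with columns $x_1<x_2$, the point in column $x_2$ has label at most $m(x_1)$. Each unordered pair is counted at most once, so the contribution is at most $t^2\alpha$. Symmetrically, upper pairs contribute at most $\bar t^2\beta$.

Now take the first point lower and the second upper. By Lemma 7(3), $p\le p'$ implies $\ell\le\ell'$. The inversions between lower and upper points therefore have measure at most $|\{\ell\le\ell'\}|-|\{p\le p'\}|$. The first term equals $\rho n^2/2+\Lambda(t)$. The second is at least $\rho(n^2/2-Q)$, where $Q=\sum_J|J|^2/2$, as one sees by counting marks in different classes. These pairs thus contribute $\rho\lambda$, plus a further $\rho$ for tied columns. For tied columns the total is $t^2+\bar t^2+2\rho=1$.

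*Bound on $U$.* If $\ell(x_2,u)<\ell(x_1,u')$, then $u<u'$. If also $u'<t$, then $u\le t\alpha$, and these pairs of rows have measure at most $t^2(\alpha-\alpha^2/2)$. The case $u>t$ is symmetric. The case $u<t<u'$ contributes at most $\rho\lambda$. For tied columns the total is $1/2$.

*Bound on $D$.* By Lemma 7(2), the marks in column $x_2$ stochastically dominate those in column $x_1$. Hence any pair of columns contributes at most $1/2$. We use this for tied columns.

For the other pairs, divide each interval $(k-1,k]$ into pieces indexed by the classes. The piece for $J$ has length equal to the area of the points with mark $k$ and column in $J$. Let $\phi=J$ on that piece. By Lemma 8, untied columns contribute at most
$$n+\iint\operatorname{dist}\big(p(x,u),\text{class of }x\big)\,dx\,du.$$
By Lemma 7(2), every column between the class of $x$ and $p(x,u)$ shares with $x$ a segment of row $u$. The integral therefore counts triples $(x_1,x_2,u)$ in which untied columns share a segment. No triple is counted twice, because the mark cannot lie beyond both $x_1$ and $x_2$ in opposite directions. For given $x_1<x_2$, the rows in which they share a segment have measure at most $t\alpha+\bar t\beta$. This proves the claim.

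*Combining the bounds.* We have $\eta\le\min(t,\bar t)$, since $t-\eta=\frac32(t-\frac16)^2$ and similarly for $\bar t$. We also have $\eta(\frac12+\rho)\le\rho$, since the difference of the two sides is $(\rho-\frac14)(\frac32\rho+\frac1{12})\le0$. Both inequalities remain true when a negative $\eta$ is replaced by 0, and this replacement only strengthens the lemma. So assume $\eta\ge0$.

By (9), $K+2\eta X=(1-\eta)K+\eta(U+D)$. It suffices to show that the same combination of the table entries is at most $\lambda$. For tied columns it equals 1. For the others, it is enough that
$$t^2\alpha+\bar t^2\beta+\eta\Big(t\alpha+\bar t\beta-\frac{t^2\alpha^2+\bar t^2\beta^2}{2}\Big)\le(1-\rho)(\alpha+\beta-\alpha\beta).$$
Substitute the lower bounds $\alpha^2\ge2\alpha\beta-\beta$ and $\beta^2\ge2\alpha\beta-\alpha$. The resulting stronger inequality is affine in each of $\alpha$ and $\beta$, so only the corners of $[0,1]^2$ need checking. The corner $(0,0)$ is trivial. The other three read
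$$\eta(t+\bar t^2/2)\le\bar t,\qquad \eta(\bar t+t^2/2)\le t,\qquad \eta(\tfrac12+\rho)\le\rho.$$
All three follow from the bounds on $\eta$. ∎

### B.4 The bound with an additive error

Let $c_i$ be the integral of $c(u)$ over the points with label $i$. Then $\sum_ic_i=0$ and $|c_i|\le\theta^{-2}$. If $a_i(t)$ denotes the area of label $i$ below row $t$, then
$$c_i=\int_0^1(-c'(t))\,(a_i(t)-t)\,dt.$$
By Lemma 7(4), $\sum_{\pi_i\le k}c_i\le0$ for every $k$. Summation by parts gives
$$\sum_ic_i\hat\mu_i\ge0\quad\text{whenever $\hat\mu$ is nondecreasing along the ranking $\pi$.}\tag{10}$$

Next, $i-1$ is the area of the points with label less than $i$, and pairs with equal labels have total measure $n$. Hence
$$\sum_i(t-a_i(t))\,i=|\{u<t<u',\ \ell\le\ell'\}|-\frac{\rho n^2}2+O(n)=\Lambda(t)+O(n).$$
By (7),
$$2\int_0^1(-c')\rho\eta\,dt=\frac{3\theta^2(5-3\theta^2)}{16}-\frac W{12}=0.1607\ldots>0.16.$$
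Integrating Lemma 9 against $-c'$ therefore yields
$$-\sum_ic_i\,i\ \ge\ WK+0.16X-O(n).\tag{11}$$

Now let $w_{ij}\in[0,1]$ satisfy (1), with $w_{ii}=0$, and define $\mu$ by (4). Then
$$\sum_ic_i(\mu_i-i)-\sum_{i<j}w_{ij}=\int_{\{\ell<\ell'\}}(c(u)-c(u')-1)\,w_{\ell\ell'}.$$
Pairs with $u\ge u'$ contribute at most zero. Split the pairs with $u<u'$ into three groups.

*Pairs with $x<x'$.* The function
$$A(u,u')=\iint_{x<x'}w_{\ell(x,u)\,\ell(x',u')}\,dx\,dx'$$
is admissible. To see this, take $u<u'<u''$ and $x<x''$, and insert the point $(x',u')$ with $x'=x+\gamma(x''-x)$. Its label lies between the other two, so (1) applies. The maps $(x,x'')\mapsto(x,x')$ and $(x,x'')\mapsto(x',x'')$ are injective, with Jacobians $\gamma$ and $1-\gamma$. Integrating gives admissibility. By Lemma 6, this group contributes at most zero.

*Pairs with $x>x'$ and $p>p'$.* These are inversions of $\pi$. Since $c(u)-c(u')-1\le2\theta^{-2}-1\le2W$, they contribute at most $2W\sum_{\mathrm{Inv}(\pi)}w_{ij}$.

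*Pairs with $x>x'$ and $p<p'$.* The function
$$A(u,u')=|\{(x,x'):x>x',\ p(x,u)<p(x',u')\}|$$
is admissible by the same insertion argument, because $p<p''$ implies $p<p'$ or $p'<p''$. By Lemma 7(3), $u<u'$ and $p<p'$ imply $\ell<\ell'$, so $\iint_{u<u'}A\le X$. Using $w\le1$ and Lemma 6, this group contributes at most $0.16X$.

Combining the three bounds with (11) cancels $X$:
$$W\sum_{\mathrm{Inv}(\pi)}(1-2w_{ij})-\sum_{i<j}w_{ij}\ \le\ -\sum_ic_i\mu_i+O(n).\tag{12}$$

### B.5 Removing the error

Let $\pi$ be obtained from the estimates $\hat f$. Then $\hat\mu_i=n-\sum_{j\ne i}\hat f(i,j)$ is nondecreasing along $\pi$.

Replace every label $i$ by $N$ copies $(i,1),\dots,(i,N)$, numbered lexicographically. Use weight $w_{ij}$ between copies of $i<j$, and weight zero between copies of the same label. Inequality (1) still holds, and (4) assigns to $(i,k)$ the value $N(\mu_i-1)+k$. Rank the groups of copies according to $\pi$, and rank each group by decreasing $k$.

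Apply (12) to this instance, with coefficients $c_{(i,k)}$. By (2), its left side is
$$N^2\big(W\,r_K(\pi)-R_K^*\big)+Wn\binom N2.$$
On the right side, (10) gives
$$-\sum_{i,k}c_{(i,k)}N(\mu_i-1)\le\frac{N^2}{\theta^2}\sum_i|\hat\mu_i-\mu_i|.$$
For a uniform point of the rectangle, the row $u$ is uniform on $(0,1)$ and the copy index $k$ is uniform on $\{1,\dots,N\}$. Since $-c$ is increasing, the rearrangement inequality gives
$$-\sum_{i,k}c_{(i,k)}\,k\le nN\int_0^1(-c(u))\lceil Nu\rceil\,du=\frac{WnN^2}{2}+O(nN).$$
Here $\int_0^1(-c(u))u\,du=W/2$ follows from (7).

The terms $WnN^2/2$ cancel. Dividing by $WN^2$ and letting $N\to\infty$ gives
$$r_K(\pi)\le\frac{R_K^*}{W}+\frac{2}{\theta^2W}\sum_{i<j}|\hat f(i,j)-f(i,j)|.$$
Since $\Gamma=1+1/W$ and $2/(\theta^2W)<5$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

We use the following theorem of Balcan et al. (2008). *Split the vertices of a tournament into sets $T$ and $B$. The number of pairs $(i,j)\in T\times B$ in which $j$ has more wins than $i$ is at most twice the number of such pairs in which $j$ beats $i$.*

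It implies the following weighted version for $\pi=\mathbf h^{\rm rpc}$:
$$\#\{(i,j)\in T\times B:\pi_j<\pi_i\}\le2\sum_{i\in T,\,j\in B}f(j,i).\tag{13}$$
To derive it, replace $f(i,j)$ by $(1-\delta)f(i,j)+\delta\,\mathbf 1[\pi_i<\pi_j]$, so that the scores strictly decrease along $\pi$. Take $N$ copies of each label. Orient edges independently with the modified probabilities, using probability $1/2$ between copies of one label.

By Hoeffding's inequality, the number of wins of each copy, divided by $N$, converges in probability to its modified score plus $1/2$, uniformly over the copies. The number of wins of $B$ over $T$, divided by $N^2$, also converges to its mean. Apply the cited theorem, then let $N\to\infty$ and $\delta\to0$. This proves (13).

Number the labels by decreasing marginal. Apply (13) with $T=\{i:\mathbf P^{(i)}>t\}$ and integrate over $t\in[0,1]$. By (3) and $\mathbf P^{(i)}-\mathbf P^{(j)}\le\mathbf P(Y_i\ne Y_j)$,
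$$r_r(\pi)\le2\sum_{i<j}\big(\mathbf P^{(i)}-\mathbf P^{(j)}\big)f(j,i)\le2\sum_{i<j}\mathbf P(Y_i<Y_j)=2R_r^*.$$

For sharpness we use small perturbations in the manner of Mello et al. (2022). Let $n$ be large, $b=\lfloor\sqrt n\rfloor$ and $\eta=(b+2)/(2n)$. Split the labels $2,\dots,n$ into a set $B$ of size $b$ and a remainder $B'$. The set of relevant labels is:

- $B\cup B'$ with probability $\eta$;
- each singleton in $B$ with probability $\epsilon$;
- each singleton in $B'$ with probability $\epsilon^2$;
- $\{1\}$ with the remaining probability.

As $\epsilon\to0$, the score of label 1 tends to $(1-\eta)(n-1)$. The score of each label in $B$ tends to $\eta+(b-1)/2+(n-1-b)$, which is larger by $1/2$. So RPC places all of $B$ before label 1, and its regret is at least $b(1-2\eta)-o(1)$. Meanwhile $R_r^*\to\eta(n-1)<(b+2)/2$. Letting $n\to\infty$ shows that the ratio approaches 3. ∎

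## Appendix D. Proof of Theorem 4

Let $A$ be a set of $a=\lceil\sqrt n\rceil$ labels. With probability $1-1/a$, let the relevant set be a uniformly random singleton in $A$. With probability $1/a$, let it be the complement of $A$. Mix this distribution, with weight $\epsilon$, with the uniform distribution on all singletons.

By symmetry, $f=1/2$ within $A$ and within its complement. For $i\in A$ and $j\notin A$, we have $f(i,j)\to(a-1)/(2a-1)<1/2$ as $\epsilon\to0$. Labels in $A$ therefore score below $(n-1)/2$, and all others score above it. So RPC ranks $A$ last, and its limiting risk is at least
$$\Big(1-\frac1a\Big)\frac{n-a}{n-1}\ \ge\ 1-\frac1a-\frac{a-1}{n-1}.$$
A ranking that places $A$ first has limiting risk at most $\frac1a+\frac{a-1}{2(n-1)}$. Hence, for $n\ge4$,
$$\sup_{\mathbf P}r_{\hat r}(\mathbf h^{\rm rpc})\ \ge\ 1-\frac2a-\frac{3(a-1)}{2(n-1)}\ \ge\ 1-\frac4{\sqrt n}.\qquad∎$$
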